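# Expectation Propagation Is Optimal, Pass for Pass, among Subquadratic-Memory Algorithms for Rank-One Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper finds the exact limit of accuracy for inference with bounded memory in a high-dimensional clutter problem. The result covers all rank-one models in Gaussian noise with i.i.d. bounded labels and an i.i.d. bounded or Gaussian signal, when the sample size is proportional to the dimension $d$. Consider any algorithm that makes a fixed number $K$ of passes through the data, in a fixed order, and keeps $o(d^2)$ bits. Even with unlimited computation, its limiting mean squared error is at least a value given by a scalar delay equation. A block form of Expectation Propagation comes arbitrarily close to this value with $O(d\log d)$ bits. For a standard Gaussian prior, Minka's original algorithm attains it, so assumed-density filtering is optimal in one pass. In heavy clutter there is a regime where all these algorithms fail, while $O(d^2)$ bits suffice for nearly perfect recovery.

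## 1 INTRODUCTION

Assumed-density filtering (ADF) keeps a small summary of the data, and may discard something that later proves useful. Minka (2001) introduced Expectation Propagation (EP) to recover this information by further passes. On his clutter problem, EP was more accurate than other methods of similar cost. Could a cleverer summary do better in the same number of passes? This paper shows that in high dimension it cannot, unless its size is comparable to that of the whole data set.

Earlier optimality theorems restrict the form of the algorithm. Kinouchi & Caticha (1992) and Van den Broeck & Reimann (1996) optimized within families of online update rules. Approximate message passing, a close relative of EP, is optimal among first-order methods (Celentano et al., 2020; Montanari & Wu, 2024) and among constant-degree polynomials (Montanari & Wein, 2025). It can fall short of the exact posterior, and this gap is conjectured to be computational (Lesieur et al., 2016).

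A second line of work allows any algorithm with limited memory (Raz, 2016; Dagan & Shamir, 2018; Sharan et al., 2019; Lyu et al., 2023). The closest to our setting is Dudeja & Hsu (2024). Such bounds determine sample sizes at best up to a constant factor. When the sample size is proportional to the dimension, that factor decides the whole learning curve. The theorem here allows any algorithm with subquadratic memory and gives the exact curve.

The proof borrows Gaussian conditioning from Bolthausen (2014) and Bayati & Montanari (2011), and the rectangle property from communication complexity. Its use of many posterior samples is related to Subag's (2018) replicas and to the conditioning argument of Raghavendra & Tan (2012). The new steps are Lemmas 2 and 4. They show that a short message about a block of data is worth no more than a few linear combinations of its points, and that these add nothing to what message passing extracts.

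## 2 INFERENCE WITH BOUNDED MEMORY

This section gives the model and the main results. We observe $n$ points in $\mathbb R^d$,

$$y_i=z_i\,x/\sqrt d+g_i,\qquad n/d\to\alpha\in(0,\infty). \tag{1}$$

The coordinates of $x$ have law $\pi$, the labels $z_i$ have law $\nu$, and $g_i\sim\mathcal N(0,I)$, all independently. Throughout, $\pi$ is bounded or Gaussian, and $\nu$ is supported in $[-z_*,z_*]$. In matrix form, $Y=zx^T/\sqrt d+G$. Write $\sigma=(x,z)$.

The clutter problem has $\pi=\mathcal N(0,1)$, with $z_i=a$ with probability $\rho$ and $z_i=0$ otherwise. Minka gave the clutter a larger variance than the signal component. We make the variances equal, since otherwise $|y_i|$ identifies the clutter when $d$ is large.

A *$K$-pass algorithm with $S$ bits* reads $y_1,\dots,y_n$ in this order, $K$ times. Between points it keeps one of $2^S$ states. The next state is any measurable function of the current state, the current point, the time, and an independent random seed. The output is a function of the final state and the seed.

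Let $\pi_{h,\gamma}(dx)\propto e^{hx-\gamma x^2/2}\pi(dx)$, with mean $\eta_\pi(h,\gamma)$. For independent $X\sim\pi$ and $\xi\sim\mathcal N(0,1)$, put

$$q_\pi(\gamma)=E\,\eta_\pi(\gamma X+\sqrt\gamma\,\xi,\gamma)^2,\qquad e_\pi(\gamma)=EX^2-q_\pi(\gamma).$$

Define the same quantities for $\nu$. The tilted laws have uniformly bounded second and third cumulants. Since $q'$ is the expected squared posterior variance, $q_\pi$ and $q_\nu$ are nondecreasing and Lipschitz. With $F=q_\nu\circ q_\pi$, define $\Gamma$ by

$$\Gamma(t)=\alpha\int_{\max(0,t-1)}^{t}F(\Gamma(s))\,ds. \tag{2}$$

Picard iteration from zero gives a unique solution, which is nondecreasing and Lipschitz.

**Theorem 1.** *Fix $K$. Every $K$-pass algorithm with $S=o(d^2)$ bits satisfies*

$$\liminf_{d\to\infty}\ \frac1d\,E|x-x_{\rm out}|^2\ \ge\ e_\pi(\Gamma(K)).$$

**Theorem 2.** *Fix $K$.*

*(a) For every $\delta>0$, block EP (section 5.1) with enough blocks has limiting error at most $e_\pi(\Gamma(K))+\delta$. It uses $K$ passes and $O(d\log d)$ bits.*

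*(b) If $\pi=\mathcal N(0,1)$, the mean $m$ after $K$ passes of undamped EP with spherical Gaussians satisfies $|x-m|^2/d\to 1/(1+\Gamma(K))$ in probability.*

The proofs use Gaussian concentration, the usual singular value bounds for Gaussian matrices, and the entropy inequality

$$E_Pf\le D(P\|Q)+\log E_Qe^f. \tag{3}$$

For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ is the operator norm. $\Pi_V$ is the orthogonal projector onto $V$.

## 3 A MESSAGE-PASSING ORACLE

This section builds an oracle that reveals a few matrix-vector products and leaves a nearly factorized posterior. Split the data into $B$ consecutive blocks $Y_b$ of $n_b$ rows, with $n_b/d\to\epsilon=\alpha/B$.

The oracle keeps subspaces $V_b\subset\mathbb R^d$ and $U_b\subset\mathbb R^{n_b}$, vectors $h$ and $s_b$, and deterministic numbers $\gamma_b$ and $\beta_b$. All start at zero. Put $\gamma=\sum_b\gamma_b$ and, coordinatewise,

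$$\hat x=\eta_\pi(h,\gamma),\qquad \hat z_b=\eta_\nu(s_b,\beta_b).$$

There are two kinds of query to block $b$. In each, $g'$ is fresh standard Gaussian noise, and nothing is done if $c=0$.

1. *Right query.* Let $c=(q_\pi(\gamma)-\beta_b)^{1/2}$, and let $v$ be the unit vector along $(I-\Pi_{V_b})\hat x$. Reveal
$$o=\frac{x\cdot v}{\sqrt d}\,z_b+g,\qquad g=(I-\Pi_{U_b})G_bv+\Pi_{U_b}g'.$$
Add $co$ to $s_b$, add $c^2$ to $\beta_b$, and adjoin $v$ to $V_b$.

2. *Left query.* Let $c=(\epsilon q_\nu(\beta_b)-\gamma_b)^{1/2}$, and let $u$ be the unit vector along $(I-\Pi_{U_b})\hat z_b$. Reveal
$$o=\frac{z_b\cdot u}{\sqrt d}\,x+g,\qquad g=(I-\Pi_{V_b})G_b^Tu+\Pi_{V_b}g'.$$
Add $co$ to $h$, add $c^2$ to $\gamma_b$, and adjoin $u$ to $U_b$.

If the projected vector vanishes, use any unit vector orthogonal to the subspace.

Let $\mathcal G$ be the list of answers. The unrevealed part of block $b$ and its signal are

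$$R_b=(I-\Pi_{U_b})Y_b(I-\Pi_{V_b}),\qquad \theta_b=(I-\Pi_{U_b})\frac{z_bx^T}{\sqrt d}(I-\Pi_{V_b}).$$

The list $\mathcal G$ determines $Y_b-R_b$. Given $\sigma$ and the past, each query reads a new orthogonal component of $G$. Therefore each $g$ is standard Gaussian, independently of $\sigma$ and the past. Also, given $(\sigma,\mathcal G)$, the $R_b$ are independent with laws $N_{\theta_b}$. Here $N_\theta$ is the Gaussian with mean $\theta$ and identity covariance on the unrevealed matrix subspace.

Let $P$ be the law of $(\sigma,\mathcal G)$. Let $Q$ be the ideal law in which the answers are $cz_b+g$ and $cx+g$. Under $Q$ the posterior of $\sigma$ is exactly

$$\mu=\bigotimes_j\pi_{h_j,\gamma}\ \otimes\ \bigotimes_{b,i}\nu_{s_{b,i},\beta_b}.$$

**Lemma 1.** *For any fixed finite sequence of queries, $D(P\|Q)=o(d)$. Normalized inner products among the signals, estimates and noises $g$ have the same limits in probability under $P$ and $Q$, as do average posterior variances. In particular, in every $L^p$,*

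$$\frac{|x-\hat x|^2}{d}\to e_\pi(\gamma),\qquad \frac{|\Pi_{V_b}x|^2}{d}\to\beta_b,$$

$$\frac{|\hat x-\Pi_{V_b}x|^2}{d}\to q_\pi(\gamma)-\beta_b,\qquad \frac{|\hat z_b-\Pi_{U_b}z_b|^2}{d}\to\epsilon q_\nu(\beta_b)-\gamma_b. \tag{4}$$

*Proof.* Suppose the divergence so far is $o(d)$. Under $Q$, the quantities in question are averages of i.i.d. subexponential variables, so a fixed deviation has probability $e^{-\Omega(d)}$. By (3), any event satisfies $P(A)\le(D(P\|Q)+\log2)/\log(1/Q(A))$. Hence the limits transfer to $P$. All the vectors have norm $O(\sqrt d)$ in every $L^p$, which gives uniform integrability.

Under $Q$ the successive estimates form a martingale. An estimate made at precision $\gamma'$ thus has limiting inner product $q_\pi(\gamma')$ with $x$ and with every later estimate. The estimates spanning $V_b$ have strictly increasing positive values of $q_\pi$, ending at $\beta_b$. Their limiting Gram matrix is nonsingular, so $\Pi_{V_b}x$ and $\Pi_{V_b}\hat x$ are within $o(\sqrt d)$ of the last of them. The same holds for $U_b$. This proves (4).

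It also shows that $x\cdot v/\sqrt d\to c$ in the next right query. That query adds $\frac12E[(x\cdot v/\sqrt d-c)^2|z_b|^2]=o(d)$ to the divergence. Left queries are handled identically, which completes the induction. ∎

## 4 THE LOWER BOUND

This section proves Theorem 1 by showing that the algorithm learns almost nothing beyond the oracle. We may fix the best seed, so that the algorithm is deterministic.

The algorithm makes $KB$ visits to blocks. Fix $\tau>0$. At a visit to block $b$, the oracle makes a right query and then a left query. It repeats this pair until

$$q_\pi(\gamma)-\beta_b\le\tau,\qquad \gamma_b=\epsilon q_\nu(\beta_b). \tag{5}$$

Each repetition raises $\beta_b\le EX^2$ by more than $\tau$. So the sequence of queries is finite and deterministic. We take $d\to\infty$, then $\tau\to0$, then $B\to\infty$. In this section $C$ depends only on the priors.

### 4.1 CHARGING INFORMATION TO BLOCKS

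Regard the state at the end of a visit as a message sent by that block. Let $W$ be the messages so far, and $T=(\mathcal G,W)$.

Each message depends only on its own block and the earlier messages. Hence, given $\mathcal G$, the residuals producing $W$ form a product set $\prod_bA_b$. Define

$$\Delta_b=E\log\frac{N_{\theta_b}(A_b)}{N_0(A_b)}.$$

Given $\sigma$, $\mathcal G$ and the earlier messages, the residuals remain independent. Each message of block $b$ therefore contributes a conditional KL-divergence to $\Delta_b$. So $\Delta_b\ge0$, and an additional message can only increase it. Queries and messages at other blocks leave it unchanged.

The product $\prod_bN_0(A_b)$ is a probability distribution on $W$ that does not involve $\sigma$. Thus $I(\sigma;W|\mathcal G)\le\sum_b\Delta_b$, and Lemma 1 gives

$$E\,D(P_{\sigma|T}\|\mu)=I(\sigma;W|\mathcal G)+E\,D(P_{\sigma|\mathcal G}\|\mu)\le\sum_b\Delta_b+o(d). \tag{6}$$

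### 4.2 SHORT MESSAGES

Consider the end of a visit to block $b$, and drop the subscript from $R,\theta,U,V$ and $A$. Write $\theta=\tilde z\tilde x^T/\sqrt d$, where $\tilde z=(I-\Pi_U)z_b$ and $\tilde x=(I-\Pi_V)x$. The matrix

$$\Sigma=E[\tilde z\tilde z^T\mid R,T]$$

has trace at most $z_*^2n_b$. Let $\phi(r)$ be the expected sum of its $r$ largest eigenvalues.

Since $S=o(d^2)$, we can choose integers $L\to\infty$ so slowly that $\lceil1+S/d\rceil L^{2L}=o(d)$. Apply the pigeonhole principle to the ranks $\lceil1+S/d\rceil L^{2l}$, $0\le l\le L$. It gives $r$ with

$$S\le rd,\qquad L^2r=o(d),\qquad \phi(L^2r)-\phi(r)=O(d/L). \tag{7}$$

Let $\Pi_0$ and $\Pi_1$ project onto the top $r$ and the top $L^2r$ eigenvectors of $\Sigma$.

For this step only, let the block send an extra message $(\hat\Pi,H)$. Here $\hat\Pi$ is a rank-$r$ orthogonal projector, and

$$\|\hat\Pi-\Pi_0\|\le1/L,\qquad \|H-\hat\Pi R/\sqrt d\|\le1/L.$$

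If $\|R\|/\sqrt d$ exceeds a large constant, which has probability $o(1)$, set $H=0$ instead. A bounded rank-$r$ matrix is a product of two bounded thin matrices. The volume bound for nets therefore lets us choose this message from a fixed set of size $\exp O(rd\log L)$.

Let $T^+$ include the extra message, and let $\Delta^+\ge\Delta_b$ be the new charge. The message is a function of $(R,T)$, so section 4.1 still applies. Put $w=\hat\Pi\tilde z$.

**Lemma 2.**
$$\Delta^+\le E\left[\frac{w^TR\tilde x}{\sqrt d}-\frac{|w|^2|\tilde x|^2}{2d}\right]+o(d).$$

*Proof.* Given $(\sigma,T^+)$, the law of $R$ is $N_\theta$ conditioned on $A$. Its log-density relative to $N_0$ conditioned on $A$ is

$$\langle R,\theta\rangle-\tfrac12|\theta|^2-\log\frac{N_\theta(A)}{N_0(A)}.$$

The second conditioned law depends only on $T^+$, and $E\langle R,\theta\rangle=E|\theta|^2$. Therefore

$$J:=I(\sigma;R|T^+)\le\tfrac12E|\theta|^2-\Delta^+. \tag{8}$$

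In particular $J=O(d)$. It remains to bound $J$ from below.

Draw $k=Lr$ independent samples $\sigma_1,\dots,\sigma_k$ from $P_{\sigma|R,T^+}$. Put $T_j=(T^+,\sigma_1,\dots,\sigma_j)$ and $\bar R_j=E[R|T_j]$. The messages have entropy $O(rd\log L)$, and $E\,D(P_{R|\mathcal G}\|N_0)\le\frac12E|\theta|^2$. The samples carry at most $kJ$ further information about $R$. By (3) and orthogonality of martingale increments,

$$\frac12\sum_{j=1}^kE|\bar R_j-\bar R_{j-1}|^2\le\frac12E|\bar R_k|^2\le E\,D(P_{R|T_k}\|N_0)\le k\,(J+o(d)). \tag{9}$$

Let $\theta'=(I-\hat\Pi)\theta$, and use a subscript $j$ for quantities computed from $\sigma_j$. The inequality $\frac12|a|^2\ge\langle a,b\rangle-\frac12|b|^2$ gives

$$\tfrac12E|\bar R_j-\bar R_{j-1}|^2\ge E\big[\langle R,\theta'\rangle-\tfrac12|\theta'|^2\big]-E\langle\bar R_{j-1},\theta'_j\rangle. \tag{10}$$

We claim that the last term is $o(d)$, uniformly in $j$. Split

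$$(I-\hat\Pi)\tilde z_j=(\Pi_0-\hat\Pi)\tilde z_j+(\Pi_1-\Pi_0)\tilde z_j+(I-\Pi_1)\tilde z_j.$$

The first two vectors have mean square $o(d)$, by the choice of $\hat\Pi$ and (7). Jensen's inequality gives $E\|\bar R_{j-1}\|^4\le E\|Y\|^4=O(d^2)$. By Hölder's inequality, these two vectors contribute $o(d)$.

For the third, condition on $(R,T_{j-1})$. Then $\tilde z_j$ has second moment $\Sigma$, whose eigenvalues outside $\Pi_1$ are at most $z_*^2n_b/(L^2r)$. Also $E|\bar R_{j-1}|^2=O(Lrd)$ by (9). Hence

$$E|\bar R_{j-1}^T(I-\Pi_1)\tilde z_j|^2=O(d^2/L).$$

By Cauchy–Schwarz this vector contributes $O(d/\sqrt L)$, which proves the claim.

Now (9) and (10) give $J\ge E[\langle R,\theta'\rangle-\frac12|\theta'|^2]-o(d)$. Substitute this in (8), writing $\frac12E|\theta|^2=E[\langle R,\theta\rangle-\frac12|\theta|^2]$. The decomposition $\theta=\theta'+w\tilde x^T/\sqrt d$ is orthogonal, so the lemma follows. ∎

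### 4.3 SMALL BLOCKS

The two terms in Lemma 2 nearly balance when the block is small. To show this, let

$$\Phi(t)=\log\int e^{t\cdot(x-\hat x)}\,d\mu.$$

Bounded variances of the tilted laws give $\Phi(t)\le C|t|^2$ and $|\nabla\Phi(t)|\le C|t|$.

**Lemma 3.** *Let $\epsilon\le1/2$ and $\delta_\epsilon=C\sqrt{\epsilon\log(1/\epsilon)}$. With probability tending to one, every $f$ with $|f|\le2z_*\sqrt{n_b}$ satisfies*

$$\Phi(R^Tf/\sqrt d)\le\big(\tfrac12e_\pi(\gamma)+\delta_\epsilon\big)|f|^2.$$

*Proof.* On an extended probability space, $R=\theta+(I-\Pi_U)G'(I-\Pi_V)$, with $G'$ standard Gaussian and independent of $(\sigma,\mathcal G)$. The dimension of $V$ is fixed. So with high probability $\|\theta\|+\|G'\Pi_V\|\le C\sqrt{\epsilon d}$ and $\|G'\|\le3\sqrt d$. Replacing $R^Tf$ by $G'^Tf'$, where $f'=(I-\Pi_U)f$, then changes $\Phi$ by at most $C\sqrt\epsilon|f|^2$.

Let $v_j$ be the variance of $x_j$ under $\mu$. The cumulant bounds give

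$$\Phi(t)\le\tfrac12\sum_jt_j^2\big(v_j+C\min(1,|t_j|)\big).$$

Thus $\Phi(G'^Tf'/\sqrt d)\le|f|^2\,\Psi(G'^Tf'/|f'|)^2/(2d)$, where

$$\Psi(\xi)^2=\sum_j\xi_j^2\big(v_j+C\min(1,\sqrt\epsilon|\xi_j|)\big).$$

The square root of each summand is $C$-Lipschitz, so $\Psi$ is too. For standard Gaussian $\xi$ we have $E_\xi\Psi^2\le\sum_jv_j+C\sqrt\epsilon\,d$. Lemma 1 gives $\sum_jv_j/d\to e_\pi(\gamma)$.

Apply Gaussian concentration on a $\sqrt\epsilon$-net of the unit sphere, which has at most $(3/\sqrt\epsilon)^{n_b}$ points. With high probability, every unit vector $u$ satisfies

$$\Psi(G'^Tu)\le(E_\xi\Psi^2)^{1/2}+C\sqrt{d\epsilon\log(1/\epsilon)}.$$

Squaring proves the lemma. ∎

**Lemma 4.** *There are $\kappa,\epsilon_0>0$, depending only on the priors, such that for $\epsilon\le\epsilon_0$, after each visit to $b$,*

$$\Delta_b\le\frac1\kappa\sum_{b'\ne b}\Delta_{b'}+C\sqrt\tau\,d+o(d).$$

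*Proof.* Since $\mu$ is a product, $E\,D(P_{\sigma|T^+}\|\mu)=D_z+D_x$, where

$$D_z=E\,D(P_{z|T^+}\|\mu_z),\qquad D_x=E\,D(P_{x|z,T^+}\|\mu_x).$$

The vector $t=H^Tw$ is a function of $(z,T^+)$. It satisfies $|t|\le C\sqrt d$ and $E|t-R^Tw/\sqrt d|^2=o(d)$. By (4) and (5), $\tilde x$ differs from $x-\hat x$ by a vector of mean square at most $\tau d+o(d)$. Also $|\tilde x|^2/d\to EX^2-\beta_b\ge e_\pi(\gamma)$. Lemma 2 therefore gives

$$\Delta^+\le E[t\cdot(x-\hat x)]-\tfrac12e_\pi(\gamma)E|w|^2+C\sqrt\tau\,d+o(d).$$

Let $0<\kappa\le1$. Apply (3) conditionally on $(z,T^+)$, and then Lemma 3 with $f=(1+\kappa)w$:

$$(1+\kappa)E[t\cdot(x-\hat x)]\le D_x+(1+\kappa)^2\big(\tfrac12e_\pi(\gamma)+\delta_\epsilon\big)E|w|^2+o(d).$$

The exceptional event contributes $o(d)$, because $\Phi((1+\kappa)t)\le Cd$ always. Combining the two bounds,

$$\Delta^+\le\frac{D_x}{1+\kappa}+\big(\tfrac\kappa2EX^2+2\delta_\epsilon\big)E|w|^2+C\sqrt\tau\,d+o(d). \tag{11}$$

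Hoeffding's lemma, averaged over a Gaussian vector in the range of $\hat\Pi$, gives

$$\int\exp\big(|\hat\Pi(z_b-\hat z_b)|^2/4z_*^2\big)\,d\mu\le2^{r/2}.$$

By (4) and (5), $E|\hat z_b-\Pi_Uz_b|^2=o(d)$. Since $r=o(d)$, (3) yields $E|w|^2\le4z_*^2D_z+o(d)$.

Choose $\kappa$ and $\epsilon_0$ so that $4z_*^2(\frac\kappa2EX^2+2\delta_\epsilon)\le\frac12$. Then (11) and (6) give

$$(1+\kappa)\Delta^+\le D_x+D_z+C\sqrt\tau\,d+o(d)\le\Delta^++\sum_{b'\ne b}\Delta_{b'}+C\sqrt\tau\,d+o(d).$$

Subtract $\Delta^+$, which is finite by (8), and use $\Delta_b\le\Delta^+$. ∎

### 4.4 PROOF OF THEOREM 1

All charges start at zero. Applying Lemma 4 at the $KB$ visits gives $\sum_b\Delta_b\le C_{K,B}\sqrt\tau\,d+o(d)$. By (3) and $\Phi(t)\le C|t|^2$,

$$|E[x|T]-\hat x|^2\le C\,D(P_{\sigma|T}\|\mu).$$

The output is a function of $T$. Hence, by (6),

$$E|x-x_{\rm out}|^2\ge E|x-\hat x|^2-E|E[x|T]-\hat x|^2\ge d\,e_\pi(\gamma)-C_{K,B}\sqrt\tau\,d-o(d).$$

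Let $\gamma^{(j)}$ be the precision after visit $j$. By (5) and $\beta_b\le q_\pi(\gamma)$,

$$\gamma^{(j)}\le\epsilon\sum_{l=\max(1,j-B+1)}^{j}F(\gamma^{(l)}).$$

The numbers $\Gamma(j/B)$ satisfy the corresponding equality up to $O(1/B)$. Since $F$ is nondecreasing and Lipschitz, the discrete Grönwall inequality gives $\gamma^{(KB)}\le\Gamma(K)+O(1/B)$, uniformly in $\tau$. Letting $\tau\to0$ and then $B\to\infty$ finishes the proof. ∎

## 5 EXPECTATION PROPAGATION

This section proves Theorem 2. Here $\approx$ means equality up to a vector of norm $o(\sqrt d)$, in probability.

### 5.1 ONE TERM PER BLOCK

Block EP treats the prior exactly and approximates the likelihood of block $b$ by $\exp(h_b\cdot x-\gamma_b|x|^2/2)$. It uses the high-dimensional form of the updates, familiar from approximate message passing (Rangan & Fletcher, 2012).

1. Initialize $h_b$, $\gamma_b$ and the label estimates $\zeta_b$ to zero.
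2. In each pass, for $b=1,\dots,B$:

   (a) Set $\gamma=\sum_{b'}\gamma_{b'}$, $\hat x=\eta_\pi(\sum_{b'}h_{b'},\gamma)$ and $\beta=q_\pi(\gamma)$.

   (b) Remove each point's own influence: $s_b=Y_b\hat x/\sqrt d-e_\pi(\gamma)\zeta_b$.

   (c) Set $\zeta_b=\eta_\nu(s_b,\beta)$.

   (d) Set $h_b=Y_b^T\zeta_b/\sqrt d-\epsilon e_\nu(\beta)\hat x$ and $\gamma_b=\epsilon q_\nu(\beta)$.
3. Output $\hat x$, recomputed as in (a).

Steps (b)–(d) can be done one row at a time, so the algorithm stores $O(Bd+n)$ numbers.

*Proof of Theorem 2(a).* Run the oracle with one right and one left query per visit. Index the right queries to $b$ by $l$ and the left queries by $j$, ordered in time. Just after a right query, $\sqrt d\sum_lc_lv_l\approx\Pi_{V_b}x\approx\hat x$. The definition of the answers then gives

$$s_b\approx Y_b\hat x/\sqrt d-\sum_{j<l}c_l\,(u_j^TG_bv_l)\,u_j.$$

For $j<l$ we have $u_j^TG_bv_l=g_j\cdot v_l$. For $j>l$, the number $g_j\cdot v_l$ is standard Gaussian and so is negligible. The double sum is therefore $\approx\sum_j(g_j\cdot\hat x/\sqrt d)u_j$.

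By Lemma 1 and Gaussian integration by parts, $g_j\cdot\hat x/d\to c_je_\pi(\gamma)$. So the sum is $\approx e_\pi(\gamma)\Pi_{U_b}z_b$. By (4), $\Pi_{U_b}z_b$ is $\approx$ the previous label estimate, and it is zero on the first visit. This is step (b). Exchanging rows and columns gives step (d), using $g_l\cdot\hat z_b/d\to\epsilon c_le_\nu(\beta)$.

The functions $\eta$ are Lipschitz in their first argument, and $\|Y\|=O(\sqrt d)$ with high probability. By induction the algorithm tracks the oracle up to $\approx$, even when numbers are rounded to $O(\log d)$ bits. Its precisions obey

$$\gamma^{(j)}=\epsilon\sum_{l=\max(0,j-B)}^{j-1}F(\gamma^{(l)}),$$

so $\gamma^{(KB)}=\Gamma(K)+O(1/B)$. By Lemma 1 the error converges in probability to $e_\pi(\gamma^{(KB)})$. Projecting the output onto a ball of radius $C\sqrt d$ gives convergence in expectation. ∎

### 5.2 ONE TERM PER POINT

Now let $\pi=\mathcal N(0,1)$. The original algorithm keeps a term $\exp(f_i\cdot x-p_i|x|^2/2)$ for each point, initially 1. It removes one term to get $\mathcal N(m,vI)$, multiplies by the exact likelihood, matches $Ex$ and $E|x|^2$, and divides to get the new term. Its first pass is ADF, which stores $d+1$ numbers. Further passes as written store about $nd$ numbers, but we show that they give the same limit as block EP.

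*Proof of Theorem 2(b).* Constants may now depend on $K$ and $\alpha$, but not on $B$. Let $M=YY^T/d$. With high probability, every principal submatrix of $M$ on $\ell$ consecutive indices is within $C\sqrt{(\ell+\log d)/d}$ of the identity in operator norm. Cut its strict triangles into dyadic rectangles and sum over scales. This shows that

$$\text{each strict triangle has norm at most }C\sqrt{\ell/d}+o(1). \tag{12}$$

*One update.* Suppose $1/C\le v\le2$ and $|m|\le C\sqrt d$. Put $s=y_i\cdot m/\sqrt d$ and $\beta=|m|^2/d$. Given the label $z$, the posterior of $x$ has variance $v_z=v/(1+vz^2/d)$ and mean

$$m+\frac{v_zz}{\sqrt d}\Big(y_i-\frac{zm}{\sqrt d}\Big).$$

The label has likelihood $\mathcal N(y_i;zm/\sqrt d,(1+vz^2/d)I)$. Since $|y_i|^2/d\to1$ uniformly in $i$, its posterior has density $1+o(1)$ relative to $\nu_{s,\beta}$. Moment matching gives

$$f_i=\frac{\zeta y_i}{\sqrt d}-\frac{\omega m}{d},\qquad p_i=\frac{\zeta^2+o(1)}{d},\qquad(\zeta,\omega)=(\eta_\nu,\partial_s\eta_\nu)(s,\beta)+o(1).$$

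The errors are uniform, and both functions are bounded and Lipschitz in $(s,\beta)$.

Number the updates $k=1,\dots,Kn$, repeating the data cyclically. With sums over $\max(0,k-n)<l<k$,

$$\frac1{v_k}=1+\sum_l\frac{\zeta_l^2}{d}+o(1),\qquad m_k=v_k\sum_l\Big(\frac{\zeta_ly_l}{\sqrt d}-\frac{\omega_lm_l}{d}\Big),$$

$$s_k=v_k\sum_l\Big(M_{kl}\zeta_l-\frac{\omega_l\,y_k\cdot m_l}{d^{3/2}}\Big). \tag{13}$$

Induction and Grönwall's inequality justify the assumed bounds on $v_k$ and $m_k$.

*Comparison.* Use bars for block EP, with $\bar m=\hat x$, $\bar v=1/(1+\gamma)$ and $\bar\omega=\partial_s\eta_\nu(\bar s,\bar\beta)$. By Lemma 1, its deterministic coefficients agree with the empirical sums in (13) up to $o(1)$. Also $\bar s$ has mean square at most $C$ on each block.

Its sums run over the $n$ updates before the current visit. They differ from those in (13) only at points of the current block. Step (b) cancels the term $l=k-n$, and (12) controls the other terms involving $M$. Hence the barred quantities satisfy (13) with errors $C\epsilon$ in each $v_k$, $C\sqrt{\epsilon d}$ in each $m_k$, and $C\sqrt{\epsilon d}$ in the whole vector $s$.

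Let $\mathcal E_k$ be $\sqrt{\epsilon d}$ plus the Euclidean distance between $(\zeta_l,\omega_l)_{l\le k}$ and its barred version. The first two equations of (13) and Grönwall's inequality give

$$|m_k-\bar m_k|+\sqrt d\,|v_k-\bar v_k|+\sqrt d\,|\beta_k-\bar\beta_k|\le C\mathcal E_{k-1}.$$

Take an interval $(k_0,k_1]$ of whole visits, of length at most $\epsilon_1d$. We bound the difference of $(s,\beta)$ on it in Euclidean norm. Summands with $l\le k_0$ contribute at most $C\mathcal E_{k_0}$. Summands $M_{kl}\zeta_l$ inside the interval contribute at most $C\sqrt{\epsilon_1}\,\mathcal E_{k_1}$, by (12). The same bound holds for the remaining summands and for the differences in $v_k$ and $\beta_k$, because the interval is short. Thus

$$\mathcal E_{k_1}\le C\mathcal E_{k_0}+C\sqrt{\epsilon_1}\,\mathcal E_{k_1}.$$

Fix $\epsilon_1$ with $C\sqrt{\epsilon_1}\le1/2$. For large $B$, the number of intervals needed is bounded independently of $B$. So $\mathcal E_{Kn}\le C\sqrt{\epsilon d}$, and the final means differ by at most $C\sqrt{\epsilon d}$. Letting $B\to\infty$ proves the theorem, since $e_\pi(\gamma)=1/(1+\gamma)$. ∎

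## 6 HEAVY CLUTTER

This section shows how much passes and memory are worth when nearly every point is clutter. Take the clutter problem with $a^4=1/\rho$ and $\alpha=\lambda/\rho$. Let $d\to\infty$ and then $\rho\to0$. Let $t_*(\lambda)$ be the blow-up time of

$$u(t)=\lambda\int_{\max(0,t-1)}^te^{u(s)}\,ds. \tag{14}$$

**Corollary.** *The best error with $K$ passes and $o(d^2)$ bits tends to 1 if $K<t_*(\lambda)$, and to 0 if $K>t_*(\lambda)$. We have $t_*=1/\lambda$ for $\lambda\ge1$, $1<t_*<\infty$ for $1/e<\lambda<1$, and $t_*=\infty$ for $\lambda\le1/e$. With one pass and $O(d^2)$ bits, the error can be made to tend to 0 for every $\lambda>0$.*

So the threshold is 1 for ADF, and further passes lower it toward $1/e$. The latter constant is known for message passing in related sparse problems (Deshpande & Montanari, 2015). Here it binds every algorithm with subquadratic memory and a fixed number of passes.

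*Proof.* The function $u_\rho=a^2\Gamma$ solves (14) with $e^u$ replaced by

$$\varphi_\rho(u)=E\frac{\ell}{1-\rho+\rho\ell},\qquad \ell=e^{\chi/2+\sqrt\chi\,\xi},\qquad \chi=\frac{u}{1+u/a^2}.$$

As $\rho\to0$, $\varphi_\rho(u)\to e^u$ locally uniformly. So $u_\rho\to u$ before time $t_*$, and $\Gamma(K)\to0$ if $K<t_*$.

Restricting to $\xi\ge0$ shows that $\varphi_\rho(u)\ge\frac14\min(e^{u/4},1/\rho)$ for small $\rho$. For $t_0\le t\le t_0+\frac12$,

$$u_\rho(t)\ge A+\lambda\int_{t_0}^t\varphi_\rho(u_\rho),\qquad A=\lambda\int_{\max(0,t_0-1/2)}^{t_0}\varphi_\rho(u_\rho). \tag{15}$$

Taking $t_0$ close to $t_*$ makes $A$ arbitrarily large. Then $u_\rho$ reaches $4\log(1/\rho)$ within time $16e^{-A/4}/\lambda$, after which the integrand is at least $1/(4\rho)$. If $K>t_*$, it follows that $\Gamma(K)$ is at least a constant times $\rho^{-1/2}$.

On $[0,1]$, $u(t)=-\log(1-\lambda t)$ until blow-up. If $\lambda\le1/e$, then $u$ stays below the smallest root of $u=\lambda e^u$. Otherwise there is no root, so the nondecreasing function $u$ is unbounded. The analogue of (15) then forces blow-up in finite time.

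With $O(d^2)$ bits we can store $Y$ after unbiased random rounding to integers, with high probability. Given $\sigma$, the noise entries remain independent, centered and subgaussian. Let $k=\lfloor\rho n\rfloor$. By a union bound, the noise in every sum of $k$ rows has norm at most $C(\sqrt{kd}+k\sqrt{\log(e/\rho)})$. This is a vanishing fraction of $ka$ as $\rho\to0$. The longest such sum therefore consists almost entirely of signal points. Multiplying it by $\sqrt d/(ka)$ estimates $x$ with vanishing error. ∎

## 7 SUMMARY

For the rank-one model (1), the delay equation (2) gives the best mean squared error achievable with a fixed number of passes and $o(d^2)$ bits. EP attains it, and the memory condition cannot be relaxed to $O(d^2)$. In this setting, the information that ADF discards is lost to every one-pass method with subquadratic memory. The proof does not cover a growing number of passes, adaptive reordering of the data, or supervised models such as the Bayes point machine.
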